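# The Limits of Path Length Control for Regret Minimization in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to bound regret in games is to show that a learner facing slowly moving opponents has low regret and moves slowly itself. Erez et al. brought this method to general-sum Markov games, but their corrected bound contains an execution dependent factor that can make it vacuous. We determine what the method can achieve with *any* algorithm.

If the second-order path lengths of the learner and the opponent are limited to $\Gamma$ and $\Gamma_0$, where $1\le\Gamma_0\le\Gamma\le\sqrt{T\Gamma_0}$, then the optimal external regret over $T$ episodes is $\Theta(T\Gamma_0/\Gamma)$. It is therefore linear when the budgets are comparable. With independent transitions, the learner faces a fixed, known MDP. In this case, for polylogarithmic budgets, the optimal exponent of $T$ in a swap regret bound polynomial in the size of the game is exactly $4/5$. The corresponding regrets in normal form games are at most logarithmic.

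Our lower bounds are unconditional and cover randomized, computationally unbounded learners. The main construction uses policy swaps to simulate the angle doubling map, so that every small change in the learner's decision requires a large change in its policy.

## 1 Introduction

Markov games model several agents whose actions jointly drive a Markov decision process (MDP). Regret minimization against arbitrary opponents is intractable in this model (Bai et al., 2020; Tian et al., 2021; Liu et al., 2022), so positive results must use some property of the opponents. In normal form games, the property most often used is that they move slowly. Movement is measured by the *second-order path length*, the sum of squared distances between consecutive strategies.

One proves two guarantees against slow opponents: the learner has low regret, and it is slow itself. When all agents run the same algorithm, the second guarantee supplies the hypothesis of the first. In normal form games, both swap regret and path length can be kept logarithmic in this way (Anagnostides et al., 2022).

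Erez et al. (2023) developed this method for Markov games. Their conference version claimed $\widetilde O(T^{3/4})$ swap regret. After an error was found, they replaced this by a bound of $\widetilde O(D_{\max}\sqrt T)$, where $D_{\max}$ depends on the execution and is not controlled. They reported finding no repair that avoided both restrictive assumptions and substantial changes to their framework. The corrected version also states an $O(\log T)$ swap regret bound for games with independent transitions. Their per-player estimates use nothing about the other agents except their path length. This leads to the following question.

> ***How small can the regret of a slowly moving learner be in a Markov game, if all it knows about its opponent is that the opponent moves slowly too?***

We give matching upper and lower bounds in both of their settings. In general games, the method cannot give any polynomial improvement over linear regret. With independent transitions, it can give swap regret $T^{4/5}$ and no better.

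The two bounds have different causes. In a general game, the opponent can oscillate a transition probability and a later loss in phase, at small amplitude and too quickly for the learner to follow. This rewards correlation between two of the learner's actions, which a mixed Markov policy cannot provide.

With fixed transitions, the obstruction comes from the benchmark. A policy swap can use the state as memory and compute a function of the learner's earlier actions. We construct a random swap whose approximate fixed points describe orbits of the map $\vartheta\mapsto2\vartheta$ on the circle. The initial angle encodes the learner's decision in a scalar online problem. Changing this angle noticeably while staying near the fixed points takes a path far longer than the learner can afford, so the learner has to jump, and it incurs regret in transit. Making $K$ jumps within path length $\Gamma$ takes about $K^2/\Gamma$ rounds. Changing the decision only $K$ times costs regret $T/\sqrt K$. These costs balance at $T^{4/5}\Gamma^{-1/5}$.

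**Scope.** The opponents in our main theorems move slowly but do not run the learner's algorithm. The theorems thus leave room for self-play analyses that use more about the other agents than their path length. For the specific algorithm of Erez et al., we also give a lower bound in self-play.

### 1.1 Summary of contributions

Let $\Gamma$ and $\Gamma_0$ be the path length budgets of the learner and the opponent.

- In general Markov games, the optimal external regret is $\Theta(T\Gamma_0/\Gamma)$. The lower bound holds in a single game with three nonterminal states (Theorem 1).
- With independent transitions and $\Gamma_0=\Gamma$, the optimal swap regret is $T^{4/5}\Gamma^{-1/5}$, up to factors polynomial in $\log T$ and the size of the game (Theorem 2).
- Measuring movement in the log-barrier local norm removes neither obstruction for swap regret (Theorems 2 and 3).
- The algorithm of Erez et al. can have linear swap regret in self-play, even with independent transitions (Appendix B). Hence $D_{\max}$ cannot be dropped from their main theorem, and their $O(\log T)$ swap regret statement is false as written.

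### 1.2 Related work

**Learning in Markov games.** Cai et al. (2024) obtain $\widetilde O(1/T)$ convergence to correlated equilibrium by policy optimization. Anagnostides et al. (2026) efficiently approximate normal form correlated equilibria for a fixed number of players. These guarantees concern an output equilibrium, and do not bound the regret of the policies played.

**Hardness results.** The lower bounds of Bai et al. (2020), Tian et al. (2021) and Liu et al. (2022) use rapidly changing opponents together with limited feedback or computation. Foster et al. (2023) prove computational hardness in self-play against *non-Markov* deviations. Zhang et al. (2024) simulate circuits by multilinear deviations to prove PPAD-hardness for learners that output behavioral strategies. Our bounds use Markov deviations, known games and slow opponents, and need no complexity assumption.

**Fast rates in games.** The path length method is usually expressed through the RVU inequality of Syrgkanis et al. (2015). Pollatos and Marchesi (2026) recently extended it to *linear* swap regret by proving stability of fixed points. They obtain $O(\log T)$ regret in extensive form games and $\widetilde O(T^{1/3})$ on general polytopes. Policy swaps act nonlinearly on occupancy measures, and Theorem 2 shows that no comparable stability is available for them.

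**Learning with limited movement.** Chen et al. (2020) show that online convex optimization with $K$ switches has minimax regret $\Theta(T/\sqrt K)$. Wang et al. (2021) treat first-order movement budgets, and Zhao et al. (2022) rule out variation-type bounds under switching costs. A constant *second-order* budget costs nothing in the worst case in convex problems, since gradient descent with step size $T^{-1/2}$ meets it. Our construction turns such a budget into a limit on switches.

**Borrowed ideas.** We adapt the sign rule of Chen et al. (2020). Using a fixed point residual as a loss is due to Hazan and Kale (2007). Our masking of memory resembles the randomization of branching programs by Kilian (1988), and Lemma 2 is an explicit form of the classical shadowing property of expanding maps. The upper bounds use standard tools, credited in Appendix A.

## 2 Preliminaries

**Markov games.** We consider two-player games with horizon $H$, a layered state space of size $S$, an initial state $s_1$, at most $A$ actions per player, and losses in $[0,1]$. In a general game, the state is shared and transitions depend on both actions. With *independent transitions*, each player observes only its own state, which evolves according to its own actions. Losses may still depend on both states and both actions.

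**Interaction protocol.** In episode $t$, the learner chooses a Markov policy $\pi_t$ and the opponent chooses a Markov policy $\nu_t$. We write $V_t^\pi$, $Q_t^\pi$ and $q_t^\pi$ for the value function, action-value function and occupancy measure of a learner policy $\pi$ against $\nu_t$. The learner observes $Q_t=Q_t^{\pi_t}$.

**Learning objective.** A policy swap $\phi$ maps state-action pairs to actions. The policy $\phi(\pi)$ draws $a\sim\pi(\cdot\mid s)$ and plays $\phi(s,a)$. Following Erez et al. (2023), we define

$$
\mathrm{Reg}_T=\max_\pi\sum_{t=1}^T\big(V_t^{\pi_t}(s_1)-V_t^\pi(s_1)\big),\qquad
\mathrm{SwapReg}_T=\max_\phi\sum_{t=1}^T\big(V_t^{\pi_t}(s_1)-V_t^{\phi(\pi_t)}(s_1)\big).
$$

**Path length and stable opponents.** For policies, let $\|\pi-\pi'\|=\max_s\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1$. The *path length* of a sequence always means $\sum_t\|\pi_{t+1}-\pi_t\|^2$. If it is at most $\Gamma$, then $\sum_t\|\pi_{t+1}-\pi_t\|\le\sqrt{T\Gamma}$.

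An opponent is a deterministic rule that selects $\nu_t$ from $\pi_1,\dots,\pi_{t-1}$. It is *$\Gamma_0$-stable* if its path length is at most $\Gamma_0$ whatever the learner plays. It is *fully mixed* if it always gives every action probability at least $1/(4A)$. It *forces* a regret bound *at budget $\Gamma$* if the bound holds for every sequence $\pi_1,\dots,\pi_T$ of path length at most $\Gamma$.

Such a bound does not depend on the learner's knowledge or computational power. For a randomized learner with expected path length at most $\Gamma/2$, it holds with probability at least $1/2$.

**Additional notation.** The symbols $\widetilde O$ and $\widetilde\Omega$ hide fixed powers of $\log T$, and $T$ is assumed to exceed an absolute constant. For complex vectors, $\langle a,b\rangle=\operatorname{Re}\sum_h\bar a_hb_h$. We use the following coupling bound: changing one player's policy by $\epsilon$ changes the law of a trajectory by at most $H\epsilon$ in $\ell_1$.

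## 3 Constructions and main results

**Theorem 1 (General games).**

*(a) There are a constant $c_1>0$ and a game with $H=2$, three nonterminal states and $A=6$ with the following property. For all $1\le\Gamma_0\le\Gamma\le c_1T$, some $\Gamma_0$-stable opponent forces $\mathrm{Reg}_T\ge c_1T\Gamma_0/\Gamma$ at budget $\Gamma$.*

*(b) For all $1\le\Gamma_0\le\Gamma\le\sqrt{T\Gamma_0}$, an efficient learner has path length at most $\Gamma$ and $\mathrm{Reg}_T=O(SAH^4\,T\Gamma_0/\Gamma)$ in every game and against every $\Gamma_0$-stable opponent.*

**Theorem 2 (Independent transitions).** *Let $1\le\Gamma_0\le\Gamma\le T^{2/5}$.*

*(a) There is a game with independent, deterministic transitions, depending only on $T$, with $S,A,H=\widetilde O(1)$, in which a fully mixed $\Gamma_0$-stable opponent forces, at budget $\Gamma$,*

$$
\mathrm{SwapReg}_T=\widetilde\Omega\Big(\sqrt{\Gamma_0/\Gamma}\;T^{4/5}\,\Gamma^{-1/5}\Big).
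$$

*(b) In every game with independent transitions, a learner that knows its own transitions can guarantee, against every opponent, path length at most $\Gamma$ and*

$$
\mathrm{SwapReg}_T=O\big(H\sqrt{SA\log A}\;T^{4/5}\,\Gamma^{-1/5}\big).
$$

The learner in Theorem 2(b) takes exponential time. It shows that the unconditional bound in (a) is tight when the budgets are comparable.

The opponent in Theorem 1 uses rare actions, so it need not be slow in the log-barrier local norm used in the analysis of Erez et al. That norm always dominates the $\ell_1$ norm, and at fully mixed policies it exceeds it by a factor of at most $4A$. Theorem 2(a) therefore also holds in local norms, as does the next theorem.

**Theorem 3 (Fully mixed opponents in general games).** *There is a game depending only on $T$, with $S,A,H=\widetilde O(1)$, such that for all $1\le\Gamma_0\le\Gamma\le T^{1/4}$, a fully mixed $\Gamma_0$-stable opponent forces $\mathrm{SwapReg}_T=\widetilde\Omega\big(T(\Gamma_0/\Gamma)^{3/2}\big)$ at budget $\Gamma$.*

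Taking $\Gamma_0=1$ and $\Gamma$ polylogarithmic gives the following.

**Corollary 1.** *Say that a learner attains exponent $\alpha$ if, for some polynomial $p$ in $S,A,H,\log T$, it has path length at most $p$ and swap regret at most $pT^\alpha$ against every $1$-stable opponent. The least attainable exponent is $1$ in general Markov games, and $4/5$ with known independent transitions.*

A larger additive term in the path length bound does not help. Suppose a learner guarantees path length $a_T+O(\Gamma_0)$, where $1\le a_T=o(T)$. Then Theorem 1(a) with $\Gamma_0=a_T$ forces linear regret.

The rest of this section proves the lower bounds. The upper bounds are deferred to Appendix A.

### 3.1 Oscillating transitions and the proof of Theorem 1(a)

The nonterminal states are $s_1$ in the first layer and $s_2,s_\bot$ in the second. The learner plays $a\in\{\pm1\}$ and the opponent plays $(b,e)\in\{\pm1\}\times\{-1,0,1\}$. The learner's loss is $(1+ab)/2$ at $s_1$ and $s_2$, and $1/2$ at $s_\bot$. From $s_1$, the game moves to $s_2$ if $a=e$ and to $s_\bot$ otherwise.

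Let $y_t$ and $z_t$ be the learner's mean actions at $s_1$ and $s_2$. Set $(\tilde y_1,\tilde z_1)=(0,0)$. Set $(\tilde y_t,\tilde z_t)=(y_{t-1},z_{t-1})$ as long as $\pi_1,\dots,\pi_{t-1}$ has path length at most $\Gamma$, and freeze these values afterwards. For a large absolute constant $C$, define

$$
\omega=C\sqrt{\Gamma/T},\qquad \gamma_t=\cos\omega t,\qquad \xi^2=\frac{\Gamma_0}{2(C^2+2)\Gamma}.
$$

Then $\xi\le1/2$, and $\omega\le1$ if $c_1\le C^{-2}$. The opponent plays as follows.

- At $s_1$, it draws $b$ and $e$ independently, with $\mathbb Eb=\xi^2\tilde y_t/4$ and $\Pr[e=\pm1]=\xi(1\pm\gamma_t)/2$.
- At $s_2$, it plays $e=0$ and draws $b$ with $\mathbb Eb=\xi(\tilde z_t/2-\gamma_t)$.
- At $s_\bot$, its policy is constant.

Let $\epsilon_t$ be the larger of the changes in $\tilde y$ and $\tilde z$ at step $t$, so that $\sum_t\epsilon_t^2\le1+\Gamma$. The opponent's step has norm at most $\xi(\omega+\epsilon_t)$. Its path length is thus at most $2\xi^2(C^2+2)\Gamma=\Gamma_0$.

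A policy with mean actions $(y,z)$ reaches $s_2$ with probability $\xi(1+\gamma_ty)/2$. Its value is

$$
1+\frac{\xi^2}4\Big[\tfrac12\tilde y_ty+(1+\gamma_ty)\big(\tfrac12\tilde z_t-\gamma_t\big)z\Big].
$$

Averaged over the two deterministic policies $(1,1)$ and $(-1,-1)$, the bracket equals $\gamma_t(\tilde z_t/2-\gamma_t)$. Suppose the learner respects its budget, and compare it with this average. Replacing $(\tilde y_t,\tilde z_t)$ by $(y_t,z_t)$ changes the summed brackets by $O(\sqrt{T\Gamma})$. Using $2\gamma_t^2=1+\cos2\omega t$, we obtain

$$
\frac8{\xi^2}\mathrm{Reg}_T\ge\sum_{t=1}^T\Big[(1+y_t^2+z_t^2-y_tz_t)+(1-y_tz_t)\cos2\omega t+(y_tz_t^2-3z_t)\cos\omega t\Big]-O(\sqrt{T\Gamma}).
$$

The first term of each summand is at least $1$. The coefficients of the cosines are bounded and have total variation $O(\sqrt{T\Gamma})$, while the partial sums of the cosines are $O(1/\omega)$. Summation by parts bounds the oscillating sums by $O(\sqrt{T\Gamma}/\omega)=O(T/C)$. Also, $\sqrt{T\Gamma}\le T/C$. For large $C$, this gives $\mathrm{Reg}_T\ge\xi^2T/16$. $\square$

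### 3.2 Policy swaps simulate transducers

Let $\Sigma=\{\pm2\pm2i\}$, whose convex hull contains the disc of radius $2$. Let $n,W=\widetilde O(1)$ be integers to be chosen below. All dimensions from here on are $\widetilde O(1)$, so the choice among $\ell_p$ norms affects only logarithmic factors.

**The game.** The learner has an initial state and states $(h,l)\in[n]\times\mathbb Z_W$. We call $h$ the *position* and $l$ the *lane*. An action $(b,l')\in\Sigma\times\mathbb Z_W$ emits the symbol $b$ and moves to lane $l'$ of the next position. The episode ends after position $n$.

The opponent has one state per layer and actions $(\mathbb Z_W\times\Sigma)\cup\{\bot\}$. At $(h,l)$, the learner loses $1$ if it emits $b$ while the opponent plays $(l,b)$. All other losses are zero.

Given a table $\lambda(h,l,b)\in[-1/2,1/2]$, the opponent can play $(l,b)$ at position $h$ with probability $(1+\lambda(h,l,b))/(8W)$, and $\bot$ otherwise. In the initial layer it plays uniformly. This policy is fully mixed, and changing $\lambda$ to $\lambda'$ moves it by at most $\|\lambda-\lambda'\|_\infty$. Up to an additive constant, the learner's value is $J_\lambda(\pi)/(8W)$, where

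$$
J_\lambda(\pi)=\mathbb E_\pi\sum_{h=1}^n\lambda(h,l_h,b_h).
$$

**Transducers.** A *transducer* is a random sequence of maps $\tau_h:\mathbb Z_W\times\Sigma\to\Sigma\times\mathbb Z_W$. It starts with memory $0$. At position $h$, it applies $\tau_h$ to its memory and the input symbol to get an output symbol and its next memory.

Let $\mathcal X=(\Delta_\Sigma)^n$, with norm $\max_h\|x_h\|_1$. For $x\in\mathcal X$, let $m_h(x)\in\mathbb C$ be the mean of $x_h$. The *mean output* $F(x)\in\mathbb C^n$ of a transducer is its expected output on independent inputs with laws $x_1,\dots,x_n$.

For a policy $\pi$, let $x_h(\pi)$ be the law of the symbol that $\pi$ emits at position $h$ in a uniformly random lane. The map $\pi\mapsto x(\pi)$ is $1$-Lipschitz. The next lemma lets us work entirely in $\mathcal X$.

**Lemma 1.** *Suppose a rule assigns a vector $g_t\in\mathbb C^n$ to each sequence $x^1,\dots,x^t$ of path length at most $\Gamma$, so that $\|g_t\|=\widetilde O(1)$ and $g_1,\dots,g_t$ has path length $\widetilde O(\Gamma)$. Then there are a fully mixed $\Gamma_0$-stable opponent and $\kappa=\widetilde\Omega(\sqrt{\Gamma_0/\Gamma})$ with the following property. For every transducer and every policy sequence of path length at most $\Gamma$, with $x^t=x(\pi_t)$,*

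$$
\mathrm{SwapReg}_T\ge\kappa\Big(\sum_{t<T}\big\langle g_t,\,m(x^t)-F(x^t)\big\rangle-\widetilde O(\sqrt{T\Gamma})\Big).
$$

*Proof.* We first define a random swap $\phi$. Draw the maps $\tau_h$ and independent uniform shifts $p_1,\dots,p_{n+1}\in\mathbb Z_W$. At the initial state, $\phi$ moves to lane $p_1$. At $(h,l)$, given an action with symbol $b$, it computes $(b',z')=\tau_h(l-p_h,b)$ and plays $(b',z'+p_{h+1})$.

Under $\phi(\pi)$, the lane at position $h$ is the transducer's memory plus $p_h$. The shift $p_h$ is independent of the maps and of all earlier input symbols. Hence the lane is uniform and independent of them. It follows that the inputs are independent of each other and of the maps, with laws $x_h(\pi)$. The mean emitted symbol at position $h$ is therefore $F_h(x(\pi))$.

Let $m^\pi(h,l)$ be the mean symbol of $\pi$ at $(h,l)$. Define

$$
\lambda^{g,\pi}(h,l,b)=\big\langle g_h,\;b-m^\pi(h,l)+m_h(x(\pi))\big\rangle.
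$$

Under $\pi$, the first two terms in the second argument cancel in expectation at every state. Under the random policy $\phi(\pi)$, the last two cancel, because the lane is uniform. Thus, for $\lambda=\lambda^{g,\pi}$,

$$
J_\lambda(\pi)-\mathbb E_\phi J_\lambda(\phi(\pi))=\big\langle g,\;m(x(\pi))-F(x(\pi))\big\rangle.\tag{1}
$$

In episode $t+1$, the opponent uses the table $8W\kappa\,\lambda^{g_t,\pi_t}$, provided $\pi_1,\dots,\pi_t$ has path length at most $\Gamma$. Otherwise, and in episode $1$, it uses the zero table. On the relevant domain, $(g,\pi)\mapsto\lambda^{g,\pi}$ is bounded and Lipschitz with constants $\widetilde O(1)$. The tables therefore have entries $\widetilde O(\kappa)$ and path length $\widetilde O(\kappa^2\Gamma)$, whatever the learner does. Some $\kappa=\widetilde\Omega(\sqrt{\Gamma_0/\Gamma})$ makes them admissible and the opponent $\Gamma_0$-stable.

Finally, the learner plays $\pi_{t+1}$ against the table built for $\pi_t$. Swaps do not increase distances between policies. By the coupling bound, this lag changes the left side of (1) by $\widetilde O(\|\pi_{t+1}-\pi_t\|)$. Sum over $t$, and bound the maximum over swaps from below by the expectation over $\phi$. $\square$

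### 3.3 A transducer with rigid fixed points

The next lemma provides a scalar decision $y$ and a residual $r$, both of which the opponent can charge for. While the residual is small, a corrected version $Y$ of the decision is almost frozen. Fix $c=10^{-3}$ and $D=\lceil4\log_2T\rceil$. Call a map *regular* if it is bounded and Lipschitz with constants $\widetilde O(1)$.

**Lemma 2.** *Let $y(x)=\operatorname{Re}m_1(x)/2\in[-1,1]$. For some $n=O(\log^2T)$ and $W=O(\log^6T)$, there are two transducers with mean outputs $F^\theta$, $\theta\in\{\pm1\}$, and a regular map $r:\mathcal X\to\mathbb C^{3D}$ with the following properties.*

*(a) There is a linear map $(\alpha,\beta)\mapsto g(\alpha,\beta)$ on $\mathbb R\times\mathbb C^{3D}$, of norm $\widetilde O(1)$, such that for all $x$ and both $\theta$,*

$$
\big\langle g(\alpha,\beta),\,m(x)-F^\theta(x)\big\rangle=\alpha\,(y(x)-\theta)+\langle\beta,r(x)\rangle.
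$$

*(b) On $U=\{x:\|r(x)\|_2\le c\}$ there is a regular map $\Psi$ such that $Y=y+\langle\Psi,r\rangle$ satisfies $|Y-y|\le0.1$. Moreover, the values of $Y$ on any polygonal path in $U$ with at most $T$ segments differ by at most $1/T$.*

*Proof.* **Construction.** Let $k=\lceil C\log T\rceil$ for a large constant $C$. Position $1$ is followed by $D$ levels, each consisting of three blocks of $k$ positions. Thus $n=1+3kD$.

Transducer $\theta$ outputs $2\theta+2i$ at position $1$. Just before level $j$, it computes a number $\hat f_j$ of modulus at most $2$ and draws a symbol with mean $\hat f_j$. It outputs this symbol throughout level $j$. Let $b_1$ be the first input, and let $\hat u_j,\hat v_j,\hat w_j$ be the empirical means of the inputs in the three blocks of level $j$. Set

$$
\hat f_1=1+\frac{i\operatorname{Re}b_1}{20},\qquad
\hat f_{j+1}=\frac{\hat u_j\hat v_j}{|\hat w_j|^2},
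$$

where the quotient is replaced by $0$ if it is undefined or has modulus above $2$. The numerator doubles the angle, and the denominator restores the modulus. The memory holds one symbol and two counters per block, so $W=4(k+1)^6$ suffices.

Let $f_j,u_j,v_j,w_j$ be the expectations of these quantities under $x$. They do not depend on $\theta$. Define

$$
r(x)=(u_j-f_j,\;v_j-f_j,\;w_j-f_j)_{j\le D}.
$$

Each $\hat f_j$ depends on at most $3k$ inputs. Hence $f_j$ is $6k$-Lipschitz and $r$ is regular. For (a), let $g$ equal $\alpha/2$ at position $1$, and on each block let it equal the corresponding coordinate of $\beta$ divided by $k$.

**Angle doubling.** We claim that for $x\in U$,

$$
0.98\le|f_j|\le1.02\quad(j\le D),\qquad
e_j:=\operatorname{Arg}\frac{f_{j+1}}{u_jv_j}\in[-T^{-2},T^{-2}]\quad(j<D).\tag{2}
$$

The modulus bound holds for $f_1=1+iy/10$. Assume it for $f_j$. Let $\mathcal E_u,\mathcal E_v,\mathcal E_w$ be the events that the respective empirical means are within $c$ of their expectations. By Hoeffding's inequality, each fails with probability at most $4e^{-kc^2/16}\le T^{-3}$.

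On all three events, the empirical means are within $2c$ of $f_j$. The quotient then has modulus in $[0.99,1.01]$ and is not replaced. Since the blocks are independent,

$$
f_{j+1}=\mathbb E[\hat u_j\mathbf 1_{\mathcal E_u}]\;\mathbb E[\hat v_j\mathbf 1_{\mathcal E_v}]\;\mu+O(T^{-3})=u_jv_j\mu+O(T^{-3}),
$$

where $\mu=\mathbb E[|\hat w_j|^{-2}\mathbf 1_{\mathcal E_w}]$ is a positive real number. The same modulus estimate gives $0.99(1-T^{-3})\le|u_jv_j|\mu\le1.01$. This proves (2) by induction.

**The corrected decision.** On $U$, define

$$
\rho_j=\operatorname{Arg}\frac{u_j}{f_j}+\operatorname{Arg}\frac{v_j}{f_j},\qquad
\Theta_0=\arctan\frac y{10},\qquad
\Theta=\Theta_0+\sum_{j<D}2^{-j}\rho_j,\qquad
Y=10\tan\Theta.
$$

Since $|\rho_j|\le3c$ and $|\Theta_0|\le0.1$, we have $|Y-y|\le0.1$.

Modulo $2\pi$, we have $\arg f_1=\Theta_0$ and $\arg f_{j+1}=2\arg f_j+\rho_j+e_j$. Consequently,

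$$
2^{D-1}\Big(\Theta+\sum_{j<D}2^{-j}e_j\Big)
$$

is a continuous branch of $\arg f_D$ on $U$. A segment in $U$ has length at most $2$, so along it $f_D$ travels at most $12k$ and its argument changes by at most $13k$. Along $T$ segments, $\Theta$ therefore changes by at most $2^{1-D}\cdot13kT+2T^{-2}=O(T^{-2})$. Thus $Y$ changes by at most $1/T$.

It remains to construct $\Psi$. If $|f|\ge0.98$ and $|u-f|\le c$, then integrating $dz/z$ from $f$ to $u$ gives

$$
\operatorname{Arg}\frac uf=\langle B(f,u),u-f\rangle,\qquad
B(f,u)=i\,\overline{\int_0^1\frac{ds}{f+s(u-f)}}.
$$

The denominator has modulus at least $0.97$, so $B$ is bounded and Lipschitz on this domain. Hence $\Theta-\Theta_0=\langle\Psi_0,r\rangle$ for a regular map $\Psi_0$, whose nonzero entries are $2^{-j}B(f_j,u_j)$ and $2^{-j}B(f_j,v_j)$ for $j<D$. The map

$$
\Psi=10\,\Psi_0\int_0^1\sec^2\big(\Theta_0+s(\Theta-\Theta_0)\big)\,ds
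$$

is regular and satisfies $Y-y=\langle\Psi,r\rangle$. $\square$

We also need to limit how often the learner can leave $U$. Let $d=\|r\|_2$, with Lipschitz constant $L=\widetilde O(1)$. Consider points $x^1,\dots,x^N$ of path length $O(\Gamma)$. Put $\epsilon_t=\|x^{t+1}-x^t\|$ and $P=\sum_{t\le N}d(x^t)^2$. By Cauchy–Schwarz, the total variation of $d^2$ along the polygonal path through these points is at most

$$
\sum_{t<N}2\big(d(x^t)+L\epsilon_t\big)L\epsilon_t=\widetilde O\big(\sqrt{P\Gamma}+\Gamma\big).\tag{3}
$$

### 3.4 Proof of Theorem 2(a)

Let $M=T^{4/5}\Gamma^{-1/5}$. Since $\Gamma\le T^{2/5}$, we have $M\ge T^{0.72}$ and $\sqrt{T\Gamma}\le T^{0.7}$. By Lemma 1, it suffices to give an admissible rule for which

$$
G:=\max_{\theta=\pm1}\sum_{t<T}\big\langle g_t,\,m(x^t)-F^\theta(x^t)\big\rangle=\widetilde\Omega(M).
$$

**The rule.** Let $\chi=\min\{1,\max\{0,2-4d/c\}\}$. This cutoff equals $1$ when $d\le c/4$ and $0$ when $d\ge c/2$. Call round $t$ *active* if $\chi(x^t)>0$. An active round *opens a phase* if it is the first active round, or if the polygonal path from the previous active round to it leaves $U$.

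The rule keeps a sign $\sigma_t$, initially $+1$. It sets $\alpha_t=\sigma_t\chi(x^t)$ and $Z_t=\sum_{\tau\le t}\alpha_\tau$. The sign is updated only when $t$ opens a phase, by

$$
\sigma_t=\operatorname{sign}\big(Y(x^t)+Z_{t-1}/M\big),\qquad\operatorname{sign}(0)=1.
$$

The rule outputs

$$
g_t=g\big(\alpha_t,\;r(x^t)+\alpha_t\Psi(x^t)\big),
$$

where $\alpha_t\Psi$ is zero in inactive rounds. Once $|Z_{t-1}|\ge2M-1$, the rule halts and outputs zero from then on. Let $N\le T-1$ be the last round before halting, with $N=T-1$ if there is no earlier halt. Then $|Z_N|\le2M$.

**Admissibility.** The map $\chi\cdot(1,\Psi)$, extended by zero outside $U$, is regular on $\mathcal X$. If a phase opens at $t>1$, this map vanishes somewhere on the segment $[x^{t-1},x^t]$: either round $t-1$ is inactive, or the segment leaves $U$. Its values at both endpoints are then $\widetilde O(\|x^t-x^{t-1}\|)$.

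It follows that $\|g_t-g_{t-1}\|=\widetilde O(\|x^t-x^{t-1}\|)$ before halting, even when the sign changes. Halting adds one step of size $\widetilde O(1)$. The rule therefore meets the conditions of Lemma 1.

**The gain in a phase.** Let $P=\sum_{t\le N}d(x^t)^2$. By Lemma 2(a) and the definition of $Y$,

$$
G=P+\sum_{\text{active }t\le N}\alpha_tY(x^t)+|Z_N|.
$$

Suppose there are $K$ phases up to round $N$. For phase $j$, let $\sigma^j$ be its sign and $\ell_j$ the sum of $\chi(x^t)$ over its rounds. Let $Y^j$ and $Z^j$ be the values of $Y(x^t)$ and $Z_{t-1}$ at its opening round $t$.

By Lemma 2(b), $Y$ stays within $1/T$ of $Y^j$ during the phase. Also, $|Z_N|\ge Z_N^2/(2M)=\int_0^{Z_N}(\zeta/M)\,d\zeta$. Splitting this integral among the phases gives

$$
\begin{aligned}
G&\ge P-1+\sum_{j=1}^K\int_{Z^j}^{Z^j+\sigma^j\ell_j}\Big(Y^j+\frac\zeta M\Big)d\zeta\\
&=P-1+\sum_{j=1}^K\int_0^{\ell_j}\Big(\Big|Y^j+\frac{Z^j}M\Big|+\frac sM\Big)ds.
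\end{aligned}\tag{4}
$$

The equality uses the choice of $\sigma^j$. The last integrand equals $|Y^j+\zeta/M|$ at $\zeta=Z^j+\sigma^js$. There are three cases.

*Case 1: $P\ge M$.* Then (4) gives $G\ge M-1$.

*Case 2: $N<T-1$.* Then $|Z|$ has crossed the interval $[1.5M,2M-1]$. There the integrand is at least $0.4$, because $|Y^j|\le1.1$. Hence $G\ge M/5-2$.

*Case 3: $P<M$ and $N=T-1$.* At most $16P/c^2$ rounds have $\chi(x^t)<1$, so $\sum_j\ell_j\ge T/2$. Between consecutive phases, $d^2$ rises from below $c^2/4$ to above $c^2$. By (3) and $\Gamma\le M$, this gives $K=\widetilde O(\sqrt{M\Gamma})$. Now (4) and Cauchy–Schwarz yield

$$
G+1\ge\sum_{j=1}^K\frac{\ell_j^2}{2M}\ge\frac{T^2}{8MK}=\widetilde\Omega\Big(\frac{T^2}{M^{3/2}\Gamma^{1/2}}\Big)=\widetilde\Omega(M).\qquad\square
$$

### 3.5 Proof of Theorem 3

We now give the opponent control of $y$. View the game of Section 3.2 as a general game on the learner's states, with the opponent using one distribution in all lanes of a position. Make one change: if the opponent plays $\bot$ at the initial state, the lane chosen by the learner is increased by $1$.

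Let $\omega=\sqrt{\Gamma_0/T}$ and $y_t=\frac12\cos\omega t$. At the initial state, the opponent plays $\bot$ with probability $(1+y_t)/2$ and spreads the remaining mass uniformly. This is fully mixed and contributes at most $\Gamma_0/4$ to its path length. Halving $\kappa$ leaves room for this contribution.

Under the random swap of Lemma 1, the initial memory is now $1$ or $0$ according to the opponent's action. Let the transducer ignore its first input and act as if it had read $2+2i$ or $-2+2i$, respectively. Let $x^t$ be $x(\pi_t)$ with its first coordinate replaced by the law of this symbol. Then $y(x^t)=y_t$. As long as the learner respects its budget, $(x^t)$ has path length at most $2\Gamma$.

Use $g_t=g(0,r(x^t))$, which vanishes at position $1$. The lanes under the random swap are still uniform, so (1) holds with $x^t$ in place of $x(\pi_t)$. The change in $y_t$ adds $\widetilde O(\omega T)$ to the total lag error. The proof of Lemma 1 thus gives

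$$
\mathrm{SwapReg}_T\ge\kappa\big(P-\widetilde O(\sqrt{T\Gamma})\big),\qquad P=\sum_{t<T}d(x^t)^2.
$$

Take $\Omega(\omega T)$ disjoint windows of $\lceil2\pi/\omega\rceil+1$ rounds. In each, $y_t$ takes values above $0.4$ and below $-0.4$. By Lemma 2(b), the polygonal path cannot stay in $U$ throughout a window. Hence, in each window, either $d(x^t)\ge c/2$ in every round, or $d^2$ varies by at least $3c^2/4$.

If half the windows are of the first kind, then $P=\Omega(T)$. Otherwise, (3) gives $\sqrt{T\Gamma_0}=\widetilde O(\sqrt{P\Gamma}+\Gamma)$. Since $\Gamma\le T^{1/4}$, both cases imply $P=\widetilde\Omega(T\Gamma_0/\Gamma)$. This is $\widetilde\Omega(T^{3/4})$, while the lag error is $\widetilde O(T^{5/8})$. Multiplying by $\kappa$ completes the proof. $\square$

## Appendix A Deferred proofs

### A.1 Proof of Theorem 1(b)

We combine the weighted regret decomposition of Erez et al. (2023) with the monotone improvement of projected $Q$-descent (see Xiao, 2022). Let $\Lambda=H+H^2\sqrt{T\Gamma_0}$ and $\eta=\Gamma/(SA\Lambda)$. At each state, let $\pi_{t+1}(\cdot\mid s)$ be the Euclidean projection of $\pi_t(\cdot\mid s)-\eta Q_t(s,\cdot)$ onto the simplex. Optimality of the projection gives

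$$
I_t(s):=\big\langle Q_t(s,\cdot),\,\pi_t(\cdot\mid s)-\pi_{t+1}(\cdot\mid s)\big\rangle\ge\frac1\eta\big\|\pi_{t+1}(\cdot\mid s)-\pi_t(\cdot\mid s)\big\|_2^2.
$$

By the value difference lemma, $V_t^{\pi_t}(s)-V_t^{\pi_{t+1}}(s)$ is the expected sum of $I_t$ along a trajectory of $\pi_{t+1}$ started at $s$. It is therefore at least $I_t(s)$.

For any policy $\pi$, the coupling bound shows that $|V_{t+1}^\pi(s)-V_t^\pi(s)|$ and $\sum_{s'}|q_{t+1}^\pi(s')-q_t^\pi(s')|$ are both at most $H^2\|\nu_{t+1}-\nu_t\|$. Telescoping gives

$$
\sum_{t=1}^TI_t(s)\le H+\sum_{t<T}\big(V_{t+1}^{\pi_{t+1}}(s)-V_t^{\pi_{t+1}}(s)\big)\le\Lambda.
$$

Since $\|\cdot\|_1^2\le A\|\cdot\|_2^2$, the learner's path length is at most $\eta SA\Lambda=\Gamma$.

Fix a comparator $\pi$ and let $D_t(s)=\frac12\|\pi_t(\cdot\mid s)-\pi(\cdot\mid s)\|_2^2\le1$. The value difference lemma and the three-point inequality bound the regret to $\pi$ by

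$$
\sum_s\sum_tq_t^\pi(s)\Big(I_t(s)+\frac{D_t(s)-D_{t+1}(s)}\eta\Big)\le S\Lambda+\frac\Lambda\eta=S\Lambda+\frac{SA\Lambda^2}\Gamma,
$$

where the inequality uses summation by parts. For $\Gamma\le\sqrt{T\Gamma_0}$, this is $O(SAH^4\,T\Gamma_0/\Gamma)$. $\square$

### A.2 Proof of Theorem 2(b)

We run the fixed point reduction of Gordon et al. (2008) in blocks. With independent transitions, the occupancy measure $q^\pi$ does not depend on $t$, and $V_t^\pi(s_1)$ is linear in it. The learner can recover the induced losses from $Q_t$ by the Bellman equation.

For every distribution $\mu$ over swaps, there is a policy $\pi$ with $q^\pi(s,a)=\mathbb E_{\phi\sim\mu}q^{\phi(\pi)}(s,a)$ for all $s,a$. We build it layer by layer. Once the earlier layers are fixed, each $q^{\phi(\pi)}(s)$ in the next layer is determined, and its mean is $q^\pi(s)$ by induction. If this mean is positive, let $\pi(\cdot\mid s)$ be stationary for the chain $a\mapsto\phi(s,a)$, with $\phi$ drawn in proportion to $\mu(\phi)q^{\phi(\pi)}(s)$. Otherwise choose it arbitrarily.

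Divide time into $K=\lceil(T\Gamma)^{2/5}\rceil$ nearly equal blocks. Run Hedge over the at most $A^{SA}$ swaps, updating once per block. Let $\pi^j$ be the policy above for Hedge's distribution in block $j$. The gain of $\phi$ in this block is

$$
\sum_{t\text{ in block }j}\big(V_t^{\pi^j}(s_1)-V_t^{\phi(\pi^j)}(s_1)\big).
$$

These gains have magnitude $O(HT/K)$ and mean zero under Hedge's distribution. Every swap therefore has total gain $O\big(HT\sqrt{SA\log A/K}\big)$.

In block $j>1$, the learner interpolates linearly from $\pi^{j-1}$ to $\pi^j$ over $n_0=\lceil4K/\Gamma\rceil$ rounds, and then plays $\pi^j$. These rounds fit in the block because $\Gamma\le T^{2/5}$. The path length is at most $4K/n_0\le\Gamma$. Interpolation adds at most $2HKn_0=O(HK^2/\Gamma)$ to the swap regret. Both $T/\sqrt K$ and $K^2/\Gamma$ are $O(T^{4/5}\Gamma^{-1/5})$. $\square$

## Appendix B A lower bound in self-play

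The analysis of independent transitions in Erez et al. (2023) treats the occupancy measure of the benchmark as constant in time. This is valid for external regret. For swap regret, the benchmark $\phi(\pi_t)$ changes with $t$, and the following example shows that the conclusion fails.

**Claim 1.** *Fix $\eta\in(0,1]$. For every large $T$, there is a two-player game with $H=2$, two actions and a constant number of states in which self-play of Algorithm 1 of Erez et al., with log-barrier regularization, step size $\eta$ and exact feedback, has swap regret $\Omega(T)$. The game can be taken to be either a general game or one with independent transitions.*

*Proof.* **The update.** Consider a state with actions $\{0,1\}$ and gaps $\delta_t=Q_t(s,1)-Q_t(s,0)$. Let $\psi$ be the inverse of $p\mapsto1/p-1/(1-p)$. It decreases from $1$ to $0$, and $\psi(\zeta)\ge1/(|\zeta|+2)$. Define

$$
u_t=\eta\sum_{\tau\le t}\pi_\tau(0)\delta_\tau,\qquad v_t=-\eta\sum_{\tau\le t}\pi_\tau(1)\delta_\tau,
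$$

with both equal to zero for $t\le0$. Put $\hat u_t=2u_{t-1}-u_{t-2}$ and $\hat v_t=2v_{t-1}-v_{t-2}$. By the optimality conditions of the mirror descent steps, the base learners for actions $0$ and $1$ put mass $\psi(\hat u_t)$ and $\psi(\hat v_t)$ on the other action. Their stationary distribution satisfies

$$
\pi_t(0)\,\psi(\hat u_t)=\pi_t(1)\,\psi(\hat v_t).\tag{5}
$$

Let $p_t$ be the resulting value of $\pi_t(1)$ for the constant gap $\epsilon=1/(2\eta T)$. In that case $\hat u_t,-\hat v_t\in[0,1/2]$, so $p_t\in[0.43,0.5]$. It follows that $\hat u_t$ and $-\hat v_t$ increase by $\Omega(1/T)$ in each round. By (5), $p_t$ decreases by $\Omega(1/T)$ in each round. Writing $\bar p$ for its time average, we get $\sum_t(p_t-\bar p)^2=\Omega(T)$.

**The game.** Player 1's first action $a$ costs it $\epsilon a$ and leads to state $s^a$. In the second step, player 2's action $b$ costs player 2 the amount $\epsilon b$, and player 1's action $a'$ costs player 1 the amount $\frac12+\frac12a'(b-\bar p)$. All other losses are zero. Player 2 may either share player 1's state or have a single state per layer.

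Player 2 plays $b=1$ with probability $p_t$. Player 1 thus has gap $\delta_t=(p_t-\bar p)/2$ at both $s^0$ and $s^1$, and so has the same policy and value at both. Its gap at the initial state is then $\epsilon$, and it reaches $s^1$ with probability $p_t$.

Let $u_t,v_t$ now refer to player 1's second step. Consider the swap that keeps the first action, plays $1$ at $s^0$, and plays $0$ at $s^1$. Its gain is

$$
\sum_t\big(\pi_t(1)-(1-p_t)\big)\delta_t=-\frac{v_T}\eta+\frac12\sum_t(p_t-\bar p)^2.
$$

It remains to show that $|v_T|=O(1)$. Since $\sum_t\delta_t=0$, we have $u_T=v_T$. Multiplying (5) by $\eta\delta_t$ and summing gives

$$
\sum_t\psi(\hat u_t)(u_t-u_{t-1})+\sum_t\psi(\hat v_t)(v_t-v_{t-1})=0.
$$

The gap changes sign once, so each of $u$ and $v$ has two monotone stretches, with steps of size at most $1$. Each sum therefore differs from $\int_0^{v_T}\psi$ by at most

$$
2\int_{\mathbb R}\big(\psi(\zeta-2)-\psi(\zeta+2)\big)\,d\zeta=8.
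$$

Hence $\log(1+|v_T|/2)\le\big|\int_0^{v_T}\psi\big|\le8$, as required. $\square$
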